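# Exact conditions for consistent invariant estimation in an errors-in-variables linear regression model with Gaussian errors of unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional errors-in-variables linear regression with an intercept is studied. The errors are Gaussian, and their nonsingular covariance matrix is completely unknown. Estimators of the slope are required to be invariant under permutations and common shifts of the observations. A condition on the true regressors is found that is necessary and sufficient for the existence of an everywhere consistent estimator. It applies to all designs with one regressor and to uniformly sub-Gaussian designs with several. One explicit estimator is consistent whenever the condition holds. For bounded designs, this estimator matches the rate of every invariant competitor at almost every parameter value. For these designs, the sharp threshold for the smallest eigenvalue of the centered Gram matrix is $m\log\log m/\log m$, where $m$ is the sample size.

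*Key words and phrases.* Errors in variables, functional model, unknown error covariance, consistency, total least squares.

## 1. Introduction

We study the regression model

$$
\begin{cases} b_j=\beta+X^\top a_j^0+\tilde b_j,\\ a_j=a_j^0+\tilde a_j,\end{cases}\qquad j=1,\dots,m. \tag{1}
$$

The vectors $a_j\in\mathbb R^n$ and $b_j\in\mathbb R^d$ are observed, and $X\in\mathbb R^{n\times d}$ is to be estimated. The true regressors $a_j^0$, called the *design*, are nonrandom and unknown.

Which designs permit consistent estimation of $X$? Gallo [7], Kukush and Van Huffel [12], and Shklyar [18, 19] obtained successively more general sufficient conditions for the total least squares estimator. That estimator needs the error covariance matrix up to a scalar factor, and such information is often unavailable. For independent identically distributed regressors and Gaussian errors, Reiersøl [17] showed that non-normality of the regressor can replace it. A nonrandom design, however, need not have a limiting distribution. It may also approach a normal distribution, or become collinear, at any speed.

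We answer the question for Gaussian errors with an unknown nonsingular covariance matrix, and for estimators that do not depend on the order of the observations or on the origin. Let $n=1$, and let $\mu_k$ be the $k$-th central moment of the numbers $a_1^0,\dots,a_m^0$. With no assumption on the design, we prove that an everywhere consistent estimator of this kind exists if and only if

$$
m\sum_{k\ge2}\frac{\rho^k}{k!}\,(\mu_{k+1}-k\mu_2\mu_{k-1})^2\to\infty\qquad\text{for every }\rho>0. \tag{2}
$$

A single estimator, which has no tuning parameters, works for all these designs.

For $n\ge2$ we prove a matrix version of this result, together with rates, for uniformly sub-Gaussian designs. An example shows that some such restriction is needed. For bounded designs we determine, up to a null set, the parameter values at which a given rate is attainable. The lower bounds hold even for estimators that know the unordered collection of true regressors.

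The model, the criterion, and the estimator are introduced in Section 2. Earlier work is discussed in Section 3. Section 4 contains the theorems, their proofs, and three examples. The lemmas used there are proved in Section 5.

## 2. The model and the estimator

### 2.1. Model

The dimensions $n$, $d$, and $p=n+d$ are fixed, and the design may change with $m$. Let $c_j,\tilde c_j\in\mathbb R^p$ be the columns obtained by stacking $a_j,b_j$ and $\tilde a_j,\tilde b_j$, respectively. Our standing assumption is the following.

**(G)** The vectors $\tilde c_j$ are independent and have the distribution $N(0,\Sigma)$, where $\Sigma>0$ is unknown.

Inequalities between symmetric matrices refer to Loewner's order. The parameter $\vartheta=(X,\Sigma)$ ranges over an open subset $\Theta$ of a Euclidean space. The terms "null" and "almost every" refer to Lebesgue measure on $\Theta$.

An estimator is a sequence of Borel functions $\widetilde X$ of $(c_1,\dots,c_m)$. It is *invariant* if it does not change when the observations are permuted or when the same vector is added to all of them. It may be tailored to the design. Without permutation invariance, a tailored estimator could simply regress $b_j$ on $a_j^0$.

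Given numbers $r_m\ge1$, we call $\widetilde X$ *$r_m$-consistent at $\vartheta$* if $r_m(\widetilde X-X)\to0$ in probability under $\vartheta$. Ordinary consistency is the case $r_m=1$.

Write $\operatorname{av}$ for the average over $j=1,\dots,m$, and put

$$
z_j=a_j^0-\operatorname{av}a_j^0,\qquad S=\operatorname{av}z_jz_j^\top,\qquad L=[I_n\ X],\qquad \Pi(\vartheta)=L\Sigma^{-1}L^\top .
$$

Thus $mS$ is the centered Gram matrix of the design. When dealing with invariant estimators, we may and do assume that

$$
c_j=L^\top z_j+\tilde c_j .
$$

For an array $y=(y_1,\dots,y_m)$ of numbers or vectors, define the norm

$$
\|y\|_\psi=\inf\{\tau>0:\ \operatorname{av}\exp(|y_j|^2/\tau^2)\le2\}.
$$

The design is *sub-Gaussian* if $\sup_m\|z\|_\psi<\infty$. It is *bounded* if $\sup_{m,j}|z_j|<\infty$.

### 2.2. A measure of non-normality of the design

Let $\Pi\ge0$ be a real matrix, and let $g,g'$ be independent standard normal vectors. Put $\zeta_\Pi=\Pi^{1/2}(g+ig')/\sqrt2$. If $\Pi>0$, the density of $\zeta_\Pi$ is proportional to $\exp(-\zeta^*\Pi^{-1}\zeta)$. For an entire function $G$, put $\|G\|_\Pi^2=\mathsf E|G(\zeta_\Pi)|^2$.

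Define

$$
M(\zeta)=\operatorname{av}e^{\zeta^\top z_j},\qquad F(\zeta)=\nabla M(\zeta)-S\zeta\,M(\zeta),\qquad \zeta\in\mathbb C^n .
$$

The function $F$ would vanish if $M$ were the moment generating function of $N(0,S)$. Our conditions involve the real symmetric $n\times n$ matrix

$$
\Gamma_m(\Pi)=m\,\mathsf E\,F(\zeta_\Pi)F(\zeta_\Pi)^* .
$$

For $v\in\mathbb R^n$ we have $v^\top\Gamma_m(\Pi)v=m\|v^\top F\|_\Pi^2$. By Lemma 5.1, $\Gamma_m(\Pi)$ is nondecreasing in $\Pi$.

If $n=1$, then

$$
F(\zeta)=\sum_{k\ge2}\frac{\delta_k\zeta^k}{k!},\qquad \Gamma_m(\rho)=m\sum_{k\ge2}\frac{\rho^k\delta_k^2}{k!},\qquad \delta_k=\mu_{k+1}-k\mu_2\mu_{k-1}. \tag{3}
$$

### 2.3. Estimator

For $\xi\in\mathbb C^p$, introduce the weights

$$
u_j(\xi)=e^{\xi^\top c_j}\Big(\sum_{k=1}^m|e^{\xi^\top c_k}|^2\Big)^{-1/2}.
$$

For $(w,\alpha,\kappa)\in\mathbb R^p\times\mathbb R\times\mathbb R^p$, put

$$
Q(w,\alpha,\kappa)=\Big(\int_{\mathbb C^p}\Big|\sum_j(w^\top c_j+\alpha-\kappa^\top\xi)\,u_j(\xi)\Big|^2e^{-|\xi|}\,d\xi\Big)^{1/2}+\big\|(w^\top c_j+\alpha)_j\big\|_\psi . \tag{4}
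$$

This is a finite seminorm, so it attains its minimum on every affine subspace.

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. The $l$-th column of the estimator $\widehat X$ is the component $x$ of a solution of

$$
Q\left(\begin{pmatrix}x\\-e_l\end{pmatrix},\alpha,\kappa\right)\to\min,\qquad x\in\mathbb R^n,\ \alpha\in\mathbb R,\ \kappa\in\mathbb R^p. \tag{5}
$$

If $x$ is not unique, we take the one of least norm. The estimator $\widehat X$ is invariant and uses no information about the design or about $\Sigma$.

The second term in (4) is needed only for Theorem 4.1. If it is omitted, (5) becomes a linear least squares problem, and Theorems 4.2–4.4 hold with the same proofs.

## 3. Some known results

The following is the case of four moments in [18, Theorem 4.1], written for model (1). See also [19].

**Theorem 3.1** (Shklyar). *Let the errors be independent and centered, with uniformly bounded fourth moments and a common nonsingular covariance matrix known up to a factor. If $m^{-1/2}\lambda_{\min}(mS)\to\infty$, then the total least squares estimator is consistent.*

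For an unknown covariance matrix, the classical result concerns random regressors.

**Theorem 3.2** (Reiersøl [17]). *Let $n=d=1$ and let* (G) *hold. Let the $a_j^0$ be independent, identically distributed, nondegenerate, and independent of the errors. Then $X$ is identifiable if and only if $a_1^0$ is not normal.*

In that setting, consistent estimators go back to Neyman [15] and to Kiefer and Wolfowitz [10]. Efficient estimators are due to Bickel and Ritov [3]. Identifiability with several regressors is studied in [2]. These results keep the distribution of the regressors fixed. For nonrandom regressors and unknown error covariances, sufficient conditions for particular estimators are given by Wald [22] and by Kukush and Polekha [11].

Our estimator is related to methods based on higher cumulants [8] and on characteristic functions [14, 16]. The use of Stein's identity to remove an unknown Gaussian component appears in [4]. The feature that we exploit is the self-normalization of $u_j(\xi)$, which bounds the noise uniformly over all designs.

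The lower bounds compare a randomly permuted design with a sample drawn from it with replacement. Han and Niles-Weed [9] express the likelihood ratio as a permanent and prove that, for bounded Gaussian means, the first model is contiguous to the second. We need the opposite direction. We obtain it by combining matrix scaling with van der Waerden's bound, a device known from [13]. Gauss quadrature is used below to match moments, as in [23]. Exceptional null sets play the same role as in Le Cam's theory of superefficiency.

## 4. Main results

Condition (G) is assumed in all four theorems.

**Theorem 4.1.** *Let $n=1$ and let the design be arbitrary. The following statements are equivalent.*

(a) *Some invariant estimator is consistent at almost every $\vartheta$.*

(b) *The estimator $\widehat X$ is consistent at every $\vartheta$.*

(c) *Condition* (2) *holds.*

**Theorem 4.2.** *Let $n\ge1$, let the design be sub-Gaussian, and let $r_m\ge1$. The following statements are equivalent.*

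(a) *Some invariant estimator is $r_m$-consistent at almost every $\vartheta$.*

(b) *The estimator $\widehat X$ is $r_m$-consistent at every $\vartheta$.*

(c) *$r_m^{-2}\lambda_{\min}(\Gamma_m(\rho I))\to\infty$ for every $\rho>0$.*

*If they hold, then for every $\vartheta$ there is $\rho>0$ such that $\Gamma_m(\rho I)^{1/2}(\widehat X-X)=O_{\mathsf P}(1)$.*

For bounded designs, each noise level can be treated separately.

**Theorem 4.3.** *Let the design be bounded, and let $r_m\ge1$. Consider the relation*

$$
r_m^{-2}\lambda_{\min}\big(\Gamma_m(\rho\,\Pi(\vartheta))\big)\to\infty. \tag{6}
$$

*Let $\Theta_+$ be the set of $\vartheta$ for which* (6) *holds with some $\rho\in(0,1)$. Let $\Theta_-$ be the set of $\vartheta$ for which it fails with some $\rho>1$. Then:*

(a) *$\widehat X$ is $r_m$-consistent at every point of $\Theta_+$;*

(b) *an invariant estimator can be $r_m$-consistent only on a null subset of $\Theta_-$;*

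(c) *the set $\Theta\setminus(\Theta_+\cup\Theta_-)$ is null.*

*Consequently, $\widehat X$ is $r_m$-consistent at almost every point at which any given invariant estimator is $r_m$-consistent.*

A null set must be allowed here, because a constant estimator is exact at one value of $X$. The last theorem is the counterpart of Theorem 3.1 for an unknown covariance matrix.

**Theorem 4.4.** (a) *Let the design be bounded and let*

$$
\frac{\log m}{m\log\log m}\,\lambda_{\min}(mS)\to\infty .
$$

*Then $\widehat X-X=O_{\mathsf P}(m^{-1/2+\varepsilon})$ for every $\varepsilon>0$ and every $\vartheta$.*

(b) *For every $K>0$ there is a bounded design with $n=1$ such that $mS\ge Km\log\log m/\log m$ for large $m$, and every invariant estimator is inconsistent at almost every $\vartheta$.*

*Proof.* We first establish two bounds that serve all the theorems. Steps 1–3 give the upper bound, and Steps 4–5 give the lower bound. Constants $C$ do not depend on $m$. Inequalities containing $O_{\mathsf P}$ terms are asserted on events whose probability tends to one.

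*1. The objective function at the true value.* Fix $\vartheta$ and $l$. Apply Lemma 5.2 to the coordinate vectors of $\mathbb R^p$ and integrate in $\xi$. Note also that $\|\tilde c\|_\psi=O_{\mathsf P}(1)$ by the law of large numbers. We obtain, simultaneously for all $w\in\mathbb R^p$,

$$
\Big(\int\Big|\sum_j(w^\top\tilde c_j-w^\top\Sigma\xi)u_j(\xi)\Big|^2e^{-|\xi|}d\xi\Big)^{1/2}+\|(w^\top\tilde c_j)_j\|_\psi\le O_{\mathsf P}(1)\,|w|. \tag{7}
$$

The vector $w_0=\binom{Xe_l}{-e_l}$ satisfies $Lw_0=0$. Hence $Q(w_0,0,\Sigma w_0)=O_{\mathsf P}(1)$.

Let $(w,\alpha,\kappa)$ be the difference between the solution of (5) and $(w_0,0,\Sigma w_0)$. Then $w=\binom v0$ with $v=(\widehat X-X)e_l$, and $Q(w,\alpha,\kappa)=O_{\mathsf P}(1)$ by the triangle inequality. With $s=\kappa-\Sigma w$, we have

$$
w^\top c_j+\alpha-\kappa^\top\xi=(v^\top z_j+\alpha-s^\top\xi)+(w^\top\tilde c_j-w^\top\Sigma\xi).
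$$

Put

$$
H(\xi)=\sum_j(v^\top z_j+\alpha-s^\top\xi)e^{\xi^\top c_j},\qquad D(\xi)=\sum_j|e^{\xi^\top c_j}|^2 .
$$

By (7),

$$
\Big(\int\frac{|H|^2}{D}\,e^{-|\xi|}d\xi\Big)^{1/2}+\|(v^\top z_j+\alpha)_j\|_\psi\le O_{\mathsf P}(1)(1+|v|). \tag{8}
$$

This inequality holds for every design.

*2. Passage to a nonrandom weight.* Suppose now that the design is sub-Gaussian. Let $\Omega$ and $\Lambda$ be fixed symmetric matrices such that

$$
\Omega>\Sigma,\qquad \Lambda+\Sigma>2\Omega,\qquad \sup_m\,\operatorname{av}\Big[(1+|z_j|^2)\,\mathsf E\exp\big(\tfrac12c_j^\top\Omega^{-1}c_j\big)\Big]<\infty. \tag{9}
$$

Write $\xi=\eta+i\eta'$ with real $\eta,\eta'$. Since $2\eta^\top c\le2\eta^\top\Omega\eta+\frac12c^\top\Omega^{-1}c$, we have, simultaneously for all $\xi$,

$$
D(\xi)\le O_{\mathsf P}(m)\,e^{2\eta^\top\Omega\eta},\qquad \sum_j(1+|z_j|^2)\,\mathsf E|e^{\xi^\top c_j}|^2\le Cm\,e^{2\eta^\top\Omega\eta}. \tag{10}
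$$

Introduce the weight

$$
\omega(\xi)=\exp(-\xi^*\Lambda\xi-\operatorname{Re}\xi^\top\Sigma\xi)=\exp\big(-\eta^\top(\Lambda+\Sigma)\eta-\eta'^\top(\Lambda-\Sigma)\eta'\big).
$$

By (9), there is $\varepsilon>0$ such that

$$
\omega(\xi)\le\exp(-2\eta^\top\Omega\eta-\varepsilon|\xi|^2). \tag{11}
$$

Thus $\omega\le O_{\mathsf P}(m)e^{-|\xi|}/D$, and (8) gives

$$
\|H\|_{L^2(\omega)}\le O_{\mathsf P}(\sqrt m)(1+|v|).
$$

Write $H=v^\top H_1+(\alpha-s^\top\xi)H_0$, where $H_0=\sum_je^{\xi^\top c_j}$ and $H_1=\sum_jz_je^{\xi^\top c_j}$. These are sums of independent terms, and

$$
\mathsf EH_0=me^{\xi^\top\Sigma\xi/2}M(L\xi),\qquad \mathsf EH_1=me^{\xi^\top\Sigma\xi/2}(\nabla M)(L\xi).
$$

By (10) and (11), the functions $(1+|\xi|)(H_0-\mathsf EH_0)$ and $H_1-\mathsf EH_1$ have norms $O_{\mathsf P}(\sqrt m)$ in $L^2(\omega)$. Replace $H_0$ and $H_1$ by their expectations, and use $|e^{\xi^\top\Sigma\xi/2}|^2\omega(\xi)=e^{-\xi^*\Lambda\xi}$. This yields

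$$
\sqrt m\,\|G\|_{\Lambda^{-1}}\le O_{\mathsf P}(1)(1+|v|+|\alpha|+|s|), \tag{12}
$$

where

$$
G(\xi)=v^\top(\nabla M)(L\xi)+(\alpha-s^\top\xi)M(L\xi).
$$

*3. Elimination of $\alpha$ and $s$.* Since $M(0)=1$, $\nabla M(0)=0$, and $\nabla^2M(0)=S$, we have

$$
G(0)=\alpha,\qquad \nabla G(0)=L^\top Sv-s .
$$

By Lemma 5.1(a), both have norm at most $C\|G\|_{\Lambda^{-1}}$. As $S$ is bounded, $|\alpha|+|s|\le C(\|G\|_{\Lambda^{-1}}+|v|)$. Substitute this in (12) and move the term containing $\|G\|_{\Lambda^{-1}}$ to the left. We get

$$
\sqrt m\,\|G\|_{\Lambda^{-1}}\le O_{\mathsf P}(1)(1+|v|).
$$

Next, we have the identity

$$
v^\top F(L\xi)=G(\xi)-\big(G(0)+\nabla G(0)^\top\xi\big)M(L\xi).
$$

By (10) and Jensen's inequality, $|m^{-1}\mathsf EH_0|^2\le Ce^{2\eta^\top\Omega\eta}$. Together with (11), this shows that $(1+|\xi|)M(L\xi)$ is bounded in $L^2(e^{-\xi^*\Lambda\xi}d\xi)$. Therefore $\|v^\top F(L\,\cdot)\|_{\Lambda^{-1}}\le C\|G\|_{\Lambda^{-1}}$.

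The vector $L\zeta_{\Lambda^{-1}}$ has the same distribution as $\zeta_{L\Lambda^{-1}L^\top}$. Hence, for $\Gamma=\Gamma_m(L\Lambda^{-1}L^\top)$,

$$
v^\top\Gamma v\le O_{\mathsf P}(1)(1+|v|^2).
$$

If $\lambda_{\min}(\Gamma)\to\infty$, the term with $|v|^2$ is absorbed by the left-hand side. We have proved the following.

**Upper bound.** *Let the design be sub-Gaussian, let* (9) *hold, and put $\Gamma=\Gamma_m(L\Lambda^{-1}L^\top)$. If $\lambda_{\min}(\Gamma)\to\infty$, then $\Gamma^{1/2}(\widehat X-X)=O_{\mathsf P}(1)$.*

The next two steps prove its counterpart.

**Lower bound.** *Let $\Pi_1>0$ and $K<\infty$. Suppose that, for infinitely many $m$,*

$$
\operatorname{av}\exp(10\,z_j^\top\Pi_1z_j)\le K,\qquad \lambda_{\min}(\Gamma_m(\Pi_1))\le Kr_m^2 . \tag{13}
$$

*Then an invariant estimator can be $r_m$-consistent only on a null subset of $\{\vartheta:\Pi(\vartheta)<\Pi_1\}$.*

*4. Choice of two parameter values.* We consider only those $m$ for which (13) holds. Suppose that an invariant estimator $\widetilde X$ violates the assertion.

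The functions $\vartheta\mapsto\mathsf E_\vartheta\min(1,r_m\|\widetilde X-X\|)$ are continuous. By Egorov's theorem, they tend to zero uniformly on a Borel set $E\subset\{\Pi(\vartheta)<\Pi_1\}$ of positive measure. Let $\vartheta_*\in E$ be a density point of $E$, and let $B(h)$ be the closed ball of radius $h$ about it.

Choose unit vectors $v=v_m$ with $v^\top\Gamma_m(\Pi_1)v\le Kr_m^2$. Define $T_t(X,\Sigma)=(X_t,\Sigma_t)$ by

$$
X_t=X+t\,ve_1^\top,\qquad L_t=[I_n\ X_t],\qquad \Sigma_t=\Sigma+L^\top SL-L_t^\top SL_t .
$$

This map changes the slope and preserves the total covariance $\Sigma+L^\top SL$. It translates $X$ by a constant and $\Sigma$ by a function of $X$, so it preserves Lebesgue measure. The matrices $S$ are bounded by (13). Hence there is $C_1\ge1$ such that $|T_t\vartheta-\vartheta|\le C_1t$ for $\vartheta\in B(1)$ and $0\le t\le1$.

Fix $\rho>1$ with $\rho\Pi(\vartheta_*)<\Pi_1$. Then fix $h\in(0,1)$ so small that:

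(i) $B(2h)\subset\Theta$, and $\rho\Pi(\vartheta)\le\Pi_1$ on $B(2h)$;

(ii) $\|\Sigma'-\Sigma\|\le\frac12(1-\rho^{-1})\lambda_{\min}(\Sigma)$ for any $(X,\Sigma),(X',\Sigma')\in B(2h)$;

(iii) the measure of $B(2h)\setminus E$ is less than half the measure of $B(h)$.

Put $t_m=h/(C_1r_m)$. Then $T_{t_m}B(h)\subset B(2h)$. By (iii), there is a point $\vartheta_m\in B(h)\cap E$ such that $T_{t_m}\vartheta_m\in E$. We write $\vartheta_m=(X,\Sigma)$ from now on.

*5. The two values cannot be separated.* For $0\le t\le t_m$, let $f_t$ be the density of the mixture $\operatorname{av}N(L_t^\top z_j,\Sigma_t)$. Let $\phi_\Sigma$ be the density of $N(0,\Sigma)$. Since $\operatorname{av}z_j=0$, Jensen's inequality gives

$$
f_0\ge\phi_\Sigma\exp\big(-\tfrac12\operatorname{av}z_j^\top\Pi_1z_j\big)\ge\phi_\Sigma/C .
$$

The transform of $f_t$ defined in Lemma 5.1(c) is

$$
\Phi_t(\xi)=M(L_t\xi)\exp\big(\tfrac12\xi^\top(\Sigma_t-\Sigma)\xi\big).
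$$

Since $\partial_t(L_t\xi)=\xi_{n+1}v$, we obtain

$$
\partial_t\Phi_t(\xi)=\xi_{n+1}\,v^\top F(L_t\xi)\,\exp\big(\tfrac12\xi^\top(\Sigma_t-\Sigma)\xi\big).
$$

By (ii),

$$
|\xi_{n+1}|^2\exp\big(\operatorname{Re}\xi^\top(\Sigma_t-\Sigma)\xi-\xi^*\Sigma\xi\big)\le C\exp(-\xi^*\Sigma\xi/\rho).
$$

The point $(X_t,\Sigma)$ belongs to $B(2h)$. Therefore (i) and the monotonicity of $\Gamma_m$ give

$$
\|\partial_t\Phi_t\|_{\Sigma^{-1}}^2\le\frac Cm\,v^\top\Gamma_m(\rho L_t\Sigma^{-1}L_t^\top)v\le\frac{Cr_m^2}{m}.
$$

Integrating in $t$ and applying Lemma 5.1(c), we find

$$
\int\frac{(f_{t_m}-f_0)^2}{f_0}\le C\,\|\Phi_{t_m}-\Phi_0\|_{\Sigma^{-1}}^2\le\frac{Ct_m^2r_m^2}{m}\le\frac Cm .
$$

By the Cauchy–Schwarz inequality, every event $A$ satisfies

$$
f_{t_m}^{\otimes m}(A)^2\le(1+C/m)^m\,f_0^{\otimes m}(A). \tag{14}
$$

Take $A_m=\{\|\widetilde X-X\|\ge t_m/2\}$. Both chosen parameter values lie in $E$, and $r_mt_m$ is a positive constant. Hence the probability of $A_m$ tends to $0$ under $\vartheta_m$ and to $1$ under $T_{t_m}\vartheta_m$. By invariance, these probabilities do not change if the design is permuted at random.

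After whitening, the means of the observations have squared norms $z_j^\top\Pi(\vartheta)z_j\le z_j^\top\Pi_1z_j$ at both parameter values. Thus Lemma 5.3 applies by (13). It gives $f_0^{\otimes m}(A_m)\to0$ and $f_{t_m}^{\otimes m}(A_m)\to1$, which contradicts (14). The lower bound is proved. □

*Rest of the proof of Theorem 4.2.* Clearly, (b) implies (a).

Suppose that (c) fails for some $\rho$. By monotonicity, it fails for all smaller $\rho$, so we may assume that $10\rho\sup_m\|z\|_\psi^2\le1$. Then (13) holds with $\Pi_1=\rho I$. The set $\{\Pi(\vartheta)<\rho I\}$ is open and nonempty, so (a) fails.

Suppose that (c) holds, and fix $\vartheta$. Since $\frac12|c_j|^2\le\|L\|^2|z_j|^2+|\tilde c_j|^2$, condition (9) holds with $\Omega=\lambda I$ and $\Lambda=2\lambda I$ for a sufficiently large $\lambda$. Moreover, $L\Lambda^{-1}L^\top\ge(2\lambda)^{-1}I$. The upper bound gives the last assertion of the theorem with $\rho=(2\lambda)^{-1}$, and (b) follows. □

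*Rest of the proof of Theorem 4.1.* Again, (b) implies (a).

Suppose that (c) holds. Every subsequence contains a further subsequence along which $\|z\|_\psi$ is either bounded or tends to infinity. In the first case, the proof of Theorem 4.2 gives consistency along it. In the second case we use (8). The array $(vz_j+\alpha)_j$ has mean $\alpha$, so Jensen's inequality gives $\|(\alpha)_j\|_\psi\le\|(vz_j+\alpha)_j\|_\psi$. Hence

$$
|v|\,\|z\|_\psi\le2\|(vz_j+\alpha)_j\|_\psi\le O_{\mathsf P}(1)(1+|v|),
$$

and $v\to0$ in probability. This proves (b).

Suppose that (c) fails, so that $\Gamma_m(\rho)\le K$ along a subsequence. We show that the design is sub-Gaussian along this subsequence. By (3) and the Cauchy–Schwarz inequality,

$$
|F(x)|\le(K/m)^{1/2}e^{x^2/(2\rho)},\qquad x\in\mathbb R .
$$

The function $N(x)=M(x)e^{-Sx^2/2}$ satisfies $N(0)=1$ and $N'(x)=F(x)e^{-Sx^2/2}$. If $S\ge2/\rho$, then $N(+\infty)=0$, whence

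$$
1\le(K/m)^{1/2}\int_0^\infty e^{-x^2/(2\rho)}dx .
$$

This is false for large $m$. Thus eventually $S<2/\rho$, and

$$
M(x)\le e^{x^2/\rho}\big(1+|x|e^{x^2/(2\rho)}\big)\le Ce^{2x^2/\rho}.
$$

Averaging over $x\sim N(0,\rho/8)$ gives $\operatorname{av}\exp(\rho z_j^2/16)\le C$. So (13) holds with $\Pi_1=\rho/160$ and $r_m=1$, and (a) fails by the lower bound. □

*Rest of the proof of Theorem 4.3.* (a) For a bounded design, the last condition in (9) holds for every $\Omega>\Sigma$. Given $\rho<1$, take $\Lambda=\Sigma/\rho$ and $\Omega=(1+\varepsilon)\Sigma$ with a small $\varepsilon>0$. Then $L\Lambda^{-1}L^\top=\rho\Pi(\vartheta)$, and the upper bound applies.

(b) For a bounded design, the first condition in (13) holds for every $\Pi_1$ with a suitable $K$. If (6) fails at $\vartheta_0$ with some $\rho>1$, apply the lower bound with $\Pi_1=\rho\Pi(\vartheta_0)$. It covers an open neighborhood of $\vartheta_0$, and countably many such neighborhoods cover $\Theta_-$.

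(c) By monotonicity, $\Theta_+$ and $\Theta_-$ are open. At a point outside both sets, (6) fails for all $\rho<1$ and holds for all $\rho>1$. Since $\Pi(X,t\Sigma)=\Pi(X,\Sigma)/t$, each ray $\{(X,t\Sigma):t>0\}$ contains at most one such point. Fubini's theorem completes the proof. □

*Rest of the proof of Theorem 4.4.* (a) Let $|z_j|\le R$, and fix $\rho>0$. For a unit vector $v$, let $\mu_k$ and $\delta_k$ refer to the numbers $v^\top z_j$. Since $\rho I\ge\rho vv^\top$,

$$
v^\top\Gamma_m(\rho I)v\ge v^\top\Gamma_m(\rho vv^\top)v=m\sum_k\frac{\rho^k\delta_k^2}{k!}.
$$

Let $k$ be the least odd integer with $k\mu_2\ge2R^2$. Since $\mu_{k+1}\le R^2\mu_{k-1}$, we have

$$
|\delta_k|\ge R^2\mu_{k-1}\ge R^2\mu_2^{(k-1)/2}\ge R^2(2R^2/k)^{(k-1)/2}.
$$

Consequently,

$$
\rho^k\delta_k^2/k!\ge\exp(-Ck\log k),\qquad C=C(R,\rho). \tag{15}
$$

Since $\mu_2\ge\lambda_{\min}(S)$, we have $k=o(\log m/\log\log m)$ uniformly in $v$. Hence $\lambda_{\min}(\Gamma_m(\rho I))\ge m^{1-o(1)}$, and Theorem 4.2 applies.

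(b) For a centered law $\mathcal G$ with bounded support, put $\gamma_{\mathcal G}(\rho)=\sum_k\rho^k\delta_k^2/k!$, where $\delta_k$ is computed from the moments of $\mathcal G$.

Let $\mathcal G_{q,\sigma}$ be the $q$-point Gauss quadrature of $N(0,\sigma^2)$. This is a symmetric probability measure on $[-2\sigma\sqrt q,\,2\sigma\sqrt q]$ with the same first $2q-1$ moments as $N(0,\sigma^2)$. In particular, its coefficients $\delta_k$ vanish for $k\le2q-2$.

Take $q=\lceil\log m/\log\log m\rceil$ and $\sigma^2=2K/q$. The support lies in $[-R,R]$ with $R=\sqrt{8K}$, and $|\delta_k|\le(k+1)R^{k+1}$. Since $\log(2q-1)!\sim2\log m$, we get $m\gamma_{\mathcal G_{q,\sigma}}(\rho)\to0$ for every $\rho$.

Lemma 5.4 provides a design in $[-R,R]$ with $S=\sigma^2+O(m^{-1/2})$ and $\Gamma_m(\rho)=O(1)$ for every $\rho$. For this design and $r_m=1$ we have $\Theta_-=\Theta$, and Theorem 4.3(b) applies. □

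**Example 1** (nearly collinear regressors). Let $t_1,\dots,t_m$ be equally spaced from $-1$ to $1$, with moments $\mu_k$. Let

$$
a_j^0=(t_j,\ t_j+\varepsilon_mt_j^2)^\top,\qquad 0<\varepsilon_m\le1 .
$$

Then $\lambda_{\min}(mS)\asymp m\varepsilon_m^2$, so Theorem 3.1 requires $m\varepsilon_m^4\to\infty$.

The second and third derivatives of $\tau\mapsto v^\top F(\tau,0)$ at zero are

$$
v_2\varepsilon_m(\mu_4-\mu_2^2)\qquad\text{and}\qquad(v_1+v_2)(\mu_4-3\mu_2^2).
$$

Since $\mu_2\to1/3$ and $\mu_4\to1/5$, monotonicity gives $\lambda_{\min}(\Gamma_m(\rho I))\ge c(\rho)\,m\varepsilon_m^2$ for large $m$, with $c(\rho)>0$. Thus $m\varepsilon_m^2\to\infty$ suffices, and then $\widehat X-X=O_{\mathsf P}((m\varepsilon_m^2)^{-1/2})$. This is the rate of ordinary least squares with error-free regressors, and it is attained without knowing $\Sigma$.

**Example 2** (a critical noise level). Let $n=1$ and $q=\lfloor\sqrt{\log m}\rfloor$. For $\sigma^2=1/q$, the argument leading to (15) gives $m\gamma_{\mathcal G_{q,\sigma}}(1)\to\infty$. By continuity, for large $m$ there is a smaller $\sigma>0$ with $m\gamma_{\mathcal G_{q,\sigma}}(1)=1$. For this $\sigma$ and every $\rho>1$,

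$$
m\gamma_{\mathcal G_{q,\sigma}}(\rho)\ge\rho^{2q-1}\to\infty .
$$

Lemma 5.4 gives a bounded design for which $\Gamma_m(\rho)\to\infty$ exactly when $\rho>1$. Hence $\widehat X$ is consistent whenever $\Pi(\vartheta)>1$. Every invariant estimator is inconsistent at almost every $\vartheta$ with $\Pi(\vartheta)<1$.

**Example 3** (a restriction on the design is needed for $n=2$). Let $d=1$, and let integers $k=k_m\le\log m$ tend to infinity arbitrarily slowly. Put

$$
t_j=\pi k(2j-m-1)/m,\qquad m\varepsilon^2=\sqrt{\log k},\qquad a_j^0=(t_j,\ \varepsilon\cos\nu t_j)^\top,
$$

where $\nu=\nu_m\in\{l/k:k\le l<2k\}$. For large $m$, these designs are centered and satisfy $|z_j|\le4k$. The $k$ arrays $(\cos\nu t_j)_j$ are orthogonal and have squared norm $m/2$.

Each such design admits an everywhere consistent invariant estimator. Write $X=(x_1,x_2)^\top$. Center the observations at their sample mean, which is $O_{\mathsf P}(m^{-1/2})$, and put $h_j=\cos\nu a_{j1}$. Computing means and variances before centering, and then bounding the effect of centering, gives

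$$
\sum_ja_{j1}h_j=O_{\mathsf P}(k\sqrt m),\qquad \sum_ja_{j2}h_j=g+O_{\mathsf P}(\sqrt m),\qquad \sum_j(b_j-x_1a_{j1})h_j=x_2g+O_{\mathsf P}(\sqrt m).
$$

Here $g=\frac12m\varepsilon e^{-\nu^2\Sigma_{11}/2}$, so that $g/\sqrt m\to\infty$. By the Cauchy–Schwarz inequality, the least squares slope $\tilde x_1$ of $b_j$ on $a_{j1}$ equals $x_1+O_{\mathsf P}(1/k)$. Therefore $\tilde x_2=\sum_j(b_j-\tilde x_1a_{j1})h_j\big/\sum_ja_{j2}h_j$ is consistent too.

However, no single estimator is everywhere consistent for all these designs. Take $\Sigma=I$, $x_1=0$, and $x_2\in\{0,1\}$, and draw $\nu$ uniformly. For either value of $x_2$, orthogonality shows that the $\chi^2$-divergence of the resulting mixture from the law with $\varepsilon=0$ is at most $(e^{m\varepsilon^2}-1)/k\to0$. An estimator consistent at both points for every sequence $(\nu_m)$ would separate these two mixtures, which is impossible.

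## 5. Auxiliary results

### 5.1. Gaussian norms of entire functions

The following facts are standard. Part (c) is Bargmann's isometry [1].

**Lemma 5.1.** (a) *If $G$ is entire, then $\|G\|_\Pi^2\ge|G(0)|^2+\nabla G(0)^*\,\Pi\,\nabla G(0)$.*

(b) *If $0\le\Pi\le\Pi'$, then $\Gamma_m(\Pi)\le\Gamma_m(\Pi')$.*

(c) *Let $f$ be a real linear combination of normal densities on $\mathbb R^p$, and put*

$$
\Phi(\xi)=e^{-\xi^\top\Sigma\xi/2}\int e^{\xi^\top y}f(y)\,dy .
$$

*If $\|\Phi\|_{\Sigma^{-1}}<\infty$, then $\int f^2/\phi_\Sigma=\|\Phi\|_{\Sigma^{-1}}^2$.*

*Proof.* The law of $\zeta_\Pi$ is invariant under multiplication by $e^{i\varphi}$. Hence homogeneous polynomials of different degrees are orthogonal, which gives (a).

For (b), write $\zeta_{\Pi'}=\zeta_\Pi+\zeta_{\Pi'-\Pi}$ in distribution, with independent terms. By the mean value property, the conditional expectation of $F(\zeta_{\Pi'})$ given $\zeta_\Pi$ is $F(\zeta_\Pi)$. Now apply Jensen's inequality.

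For (c), a linear change of variables reduces the claim to $\Sigma=I$. For a multi-index $k$, the transform sends $\mathrm{He}_k\,\phi_I$ to $\xi^k$, where $\mathrm{He}_k$ is the Hermite polynomial. These two systems are orthogonal bases of $L^2(1/\phi_I)$ and of the space of entire functions of finite norm, respectively. Both have squared norms $k!$. Thus $\Phi$ is the transform of an element of $L^2(1/\phi_I)$ of the same norm. That element is $f$, by uniqueness of the Laplace transform. □

### 5.2. A self-normalized sum

**Lemma 5.2.** *Let $c_j=\theta_j+\tilde c_j$, where the $\theta_j\in\mathbb R^p$ are arbitrary nonrandom vectors and* (G) *holds. Then, for all $m$, $w\in\mathbb R^p$, and $\xi\in\mathbb C^p$,*

$$
\Big(\mathsf E\Big|\sum_j(w^\top\tilde c_j-w^\top\Sigma\xi)\,u_j(\xi)\Big|^2\Big)^{1/2}\le|\Sigma^{1/2}w|\,\big(1+3|\Sigma^{1/2}\xi|\big).
$$

*Proof.* We may assume that $\Sigma=I$ and $|w|=1$. Condition on the components of the errors orthogonal to $w$. The variables $g_j=w^\top\tilde c_j$ remain independent and standard normal. With $\partial_k=\partial/\partial g_k$ and $\eta=\operatorname{Re}\xi$,

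$$
\partial_ku_j=(w^\top\xi)\,u_j\mathbf 1_{\{j=k\}}-(w^\top\eta)\,u_j|u_k|^2 .
$$

Since $\sum_j|u_j|^2=1$, the matrix $(\partial_ku_j)$ has Frobenius norm at most $2|\xi|$. The functions $u_j$ are smooth and have bounded derivatives. Two Gaussian integrations by parts (see [21]) give

$$
\mathsf E\Big|\sum_j(g_ju_j-\partial_ju_j)\Big|^2=\mathsf E\sum_j|u_j|^2+\mathsf E\sum_{j,k}\partial_ku_j\,\overline{\partial_ju_k}\le1+4|\xi|^2 .
$$

Finally,

$$
\sum_j(g_j-w^\top\xi)u_j=\sum_j(g_ju_j-\partial_ju_j)-(w^\top\eta)\sum_ju_j|u_j|^2,
$$

and the last term has modulus at most $|\xi|$. □

### 5.3. Sampling the design with and without replacement

We use two classical theorems. By Sinkhorn's theorem [20], every positive square matrix has the form $W_{jk}=\alpha_jU_{jk}\beta_k$, where $\alpha_j,\beta_k>0$ and $U$ is doubly stochastic. By the theorem of Egorychev [5] and Falikman [6], every doubly stochastic $m\times m$ matrix $U$ satisfies $\operatorname{per}U\ge m!/m^m$.

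Let $V$ be any doubly stochastic matrix. Since $\sum_{j,k} V_{jk}\log(V_{jk}/U_{jk})\ge0$, these theorems imply

$$
\frac{m^m}{m!}\operatorname{per}W\ge\prod_j\alpha_j\beta_j\ge\exp\Big(-\sum_{j,k}V_{jk}\log\frac{V_{jk}}{W_{jk}}\Big). \tag{16}
$$

**Lemma 5.3.** *Let $\theta_1,\dots,\theta_m\in\mathbb R^p$, which may depend on $m$, satisfy $\sum_k\theta_k=0$ and $m^{-1}\sum_ke^{10|\theta_k|^2}\le K$. Let $\mathbb P_m$ be the law of independent $N(\theta_k,I)$ vectors listed in uniformly random order. Let $\mathbb Q_m=f^{\otimes m}$, where $f(y)=m^{-1}\sum_k\phi_I(y-\theta_k)$. Then $\mathbb P_m(A_m)\to0$ implies $\mathbb Q_m(A_m)\to0$.*

*Proof.* Let $(y_1,\dots,y_m)$ have the law $\mathbb Q_m$. Put

$$
B_k(y)=\phi_I(y-\theta_k)/f(y),\qquad W_{jk}=B_k(y_j)/m .
$$

The rows of $W$ sum to one, and

$$
\frac{d\mathbb P_m}{d\mathbb Q_m}=\frac{m^m}{m!}\operatorname{per}W .
$$

We correct the column sums of $W$ and then apply (16).

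By Jensen's inequality, $f\ge\phi_I/C$. Hence

$$
\mathsf EB_k(y_1)=1,\qquad \mathsf EB_k(y_1)^2\le Ce^{|\theta_k|^2},\qquad \mathsf EB_k(y_1)^4\le Ce^{6|\theta_k|^2}.
$$

The variables $\Delta_k=\sum_jW_{jk}-1$ are averages of independent centered terms. Therefore

$$
\mathsf E\Delta_k^2\le Cm^{-1}e^{|\theta_k|^2},\qquad \mathsf E\Delta_k^4\le Cm^{-2}e^{6|\theta_k|^2}.
$$

Note also that $\sum_k\Delta_k=0$.

Let $J=\{j:|y_j|\le1\}$. Since $f\ge\phi_I/C$, there is $c>0$ such that $|J|\ge cm$ with probability tending to one. Since $f\le\phi_I(0)$, for $j\in J$ we have

$$
mW_{jk}\ge\ell_k:=e^{-1-|\theta_k|^2}.
$$

By Markov's inequality,

$$
\mathbb Q_m\big(|\Delta_k|>c\ell_k\text{ for some }k\big)\le Cm^{-2}\sum_ke^{10|\theta_k|^2}\to0 .
$$

Thus, with probability tending to one, $|J|\ge cm$ and the matrix

$$
V_{jk}=W_{jk}-\mathbf 1_{\{j\in J\}}\Delta_k/|J|
$$

is nonnegative and doubly stochastic. On this event, the inequality $\log x\le x-1$ gives

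$$
\sum_{j,k}V_{jk}\log\frac{V_{jk}}{W_{jk}}\le\sum_{j,k}\frac{(V_{jk}-W_{jk})^2}{W_{jk}}\le\frac1c\sum_k\frac{\Delta_k^2}{\ell_k}.
$$

The expectation of the right-hand side is at most $Cm^{-1}\sum_ke^{2|\theta_k|^2}\le C$.

By (16), for every $T>0$,

$$
\mathbb Q_m\big(d\mathbb P_m/d\mathbb Q_m<e^{-T}\big)\le C/T+o(1).
$$

Consequently, $\mathbb Q_m(A_m)\le e^T\mathbb P_m(A_m)+C/T+o(1)$. Let $m\to\infty$ and then $T\to\infty$. □

### 5.4. A design with prescribed moments

**Lemma 5.4.** *Let $\mathcal G$ be a symmetric law on $[-R,R]$ and let $m\ge2$. There are $z_1,\dots,z_m\in[-R,R]$ with zero sum such that $|\mu_k-\mu_k(\mathcal G)|\le(2R)^k/\sqrt m$ for all $k\geq1$. For this design and every $\rho>0$,*

$$
\big|\Gamma_m(\rho)^{1/2}-(m\gamma_{\mathcal G}(\rho))^{1/2}\big|\le C(R,\rho).
$$

*Proof.* Take $\lfloor m/2\rfloor$ independent points with the law $\mathcal G$ together with their negatives. Add the point $0$ if $m$ is odd. The odd moments vanish. For even $k$, the moment $\mu_k$ has variance at most $2R^{2k}/m$ and bias at most $R^k/m$. Hence

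$$
\mathsf E\sum_{k\ge1}(2R)^{-2k}\big(\mu_k-\mu_k(\mathcal G)\big)^2\le\frac1m,
$$

and some realization satisfies the first assertion. For that realization, $|\delta_k-\delta_k(\mathcal G)|\le(2k+1)(2R)^{k+1}/\sqrt m$. The second assertion follows from (3) and the triangle inequality. □

## Concluding remarks

When the covariance matrix of Gaussian errors is unknown, consistent invariant estimation is governed by $\Gamma_m$ and is not determined by the Gram matrix. For one regressor, the criterion covers every design. For several regressors, it covers sub-Gaussian designs. Example 3 shows that, already for two regressors, no universal estimator exists once the radius of the design may grow, however slowly. We do not have a criterion for individual designs in that larger class.

The results concern convergence in probability and orders of magnitude. Strong consistency, sharp asymptotic constants, and singular covariance matrices are not treated.
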